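# The Price of Adaptability: Probabilistic Guarantees in Two-Stage Robust Binary Programming

Claude

*Autonomous unpublished manuscript*

Robust optimization owes much of its appeal to probabilistic guarantees. Under light-tailed uncertainty, a linear constraint that holds on a ball of constant radius holds with high probability, however many parameters are uncertain. We ask what becomes of this guarantee under integer recourse. We consider K-adaptable solutions of two-stage problems with L uncertain rows whose coefficients may depend on the recourse decision. For a fixed confidence level, we bound the radius that is needed in the worst case over all instances and dimensions.

Under sub-Gaussian uncertainty, the squared radius is of order K ln L for L ≥ 2. Under Gaussian uncertainty, it undergoes a phase transition. It is bounded for L = 1, unbounded but polylogarithmic in K for L = 2, and polynomial in K, with exponent 1 − Θ(1/L), for every fixed L ≥ 4. The case L = 3 remains open. Finally, if each row may be violated by a fixed tolerance and the distribution is log-concave and sub-Gaussian, then a radius independent of both K and the dimension suffices. This yields a dimension-free guarantee for fully adaptive binary recourse.

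*Key words:* robust optimization, integer programming, two-stage problems, probabilistic guarantees

## 1. Introduction

Robust optimization replaces a probability distribution with an uncertainty set. The classical justification is that a small set suffices. Suppose that the uncertain parameters are independent, centered and bounded by 1. Then a linear constraint that holds on the ball of radius $R$ is violated with probability at most $e^{-R^2/2}$ (Ben-Tal and Nemirovski 2000). With $Q$ parameters, the same is true for the budget set with budget $R\sqrt Q$ (Bertsimas and Sim 2004). These sets may carry almost no probability. A ball that contains the typical realizations would in general need a radius of order $\sqrt Q$.

Bertsimas et al. (2021) extend such guarantees to general convex uncertainty sets and to constraints that are concave in the parameters. The guarantees also apply to affine decision rules in problems with fixed recourse, see Zhu and Bertsimas (2025). In each of these settings, the realizations that violate a constraint form a convex set, which a single hyperplane separates from the uncertainty set. Under integer recourse, the realizations without a feasible response form a nonconvex set, and this argument breaks down.

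A leading approach to integer recourse is K-adaptability, which prepares $K$ policies here-and-now and selects one of them after the parameters are observed (Bertsimas and Caramanis 2010). Hanasusanto et al. (2015) develop this approach for binary programs. They show that few policies suffice under objective uncertainty, whereas all policies may be required under constraint uncertainty. Later work provides algorithms (Subramanyam et al. 2020), bounds on the number of policies (Kurtz 2024) and complexity classifications (Poss et al. 2026). These results take the uncertainty set as given. They do not say how large it must be for the solution to be reliable.

In this paper, we study that question for problems of the form

$$
\min_{x\in\mathcal X,\;y^1,\dots,y^K\in\mathcal Y}\ \sup_{\xi\in\Xi}\ \min_{k\le K}\ \big\{c(x,y^k,\xi):\ T(\xi)x+W(\xi)y^k\le h(\xi)\big\}, \tag{$\mathcal P_K$}
$$

where $c$, $T$, $W$ and $h$ are affine in $\xi\in\mathbb R^Q$, and the sets $\mathcal X$ and $\mathcal Y$ are arbitrary. If $\mathcal Y$ is finite, then $K=|\mathcal Y|$ gives the fully adaptive problem.

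Fix a solution with objective value $\tau$. The *region* of a policy consists of all $\xi$ for which the policy is feasible and costs at most $\tau$. Let $L$ be the number of *uncertain rows*, that is, the number of uncertain constraints, plus one if the objective is uncertain. Every nonempty region is an *L-polyhedron*,

$$
P=\{\xi:\ a_l^\top\xi\le b_l\ \ \forall l\},
$$

described by at most $L$ inequalities with unit normals $a_l$. The robust problem certifies that the $K$ regions cover $\Xi$. We say that the solution *fails* if the random parameter vector $\tilde\xi$ lies in none of them. A failure probability of at most $\delta$ means that, with probability at least $1-\delta$, some prepared policy is feasible and costs at most $\tau$.

**Example 1** *Consider the second-stage constraints*

$$
y\in\{0,1\}^Q,\qquad \textstyle\sum_q y_q=1,\qquad -\tfrac12\le\xi^\top y\le\tfrac12 .
$$

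*They can be satisfied whenever $\|\xi\|_1\le Q/2$, and hence on the ball of radius $\sqrt Q/2$. For a static solution with two uncertain rows, this would bound the failure probability by $2e^{-Q/8}$. Yet if the components of $\tilde\xi$ are independent random signs, then the second stage is infeasible with probability one.*

We call the search for a sufficient radius the *calibration problem*. We make three contributions to it.

1. For sub-Gaussian distributions and fixed $\delta$, the required squared radius is of order $K\ln L$ for all $L\ge2$. It equals $(2+o(1))K\ln L$ as $L\to\infty$.

2. For Gaussian distributions, we establish a phase transition in $L$. This is our main result. For fixed $\delta$ and $\varepsilon>0$, and up to constant factors, the required squared radius obeys the following bounds.

| Uncertain rows | Lower bound | Upper bound |
|---|---|---|
| $L=1$ (classical) | $1$ | $1$ |
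| $L=2$ | $(\ln K)^{1-\varepsilon}$ | $(\ln K)^3$ |
| $L=3$ | $(\ln K)^{1-\varepsilon}$ | $K^{2/3}(\ln K)^2$ |
| fixed $L\ge4$ | $K^{1-2/(L-1)}$ | $K^{1-1/L}(\ln K)^2$ |

3. For log-concave sub-Gaussian distributions, any positive tolerance in the uncertain rows removes the dependence on $K$. For a fixed tolerance, the required radius in the Gaussian case grows exponentially in $L$.

Geometrically, we ask how small the measure of a union of polyhedra can be if it covers a ball. Two classical subjects bear on this question. Bang (1951) shows that planks covering a ball have a large total width, but the total width does not control their overlap. The constructions of Davies (1952) and Falconer (1986) show that the overlap can be extreme.

Our lower bound for $L=2$ adapts the binary-digit construction of Kakeya sets (see Keich 1999), and our upper bound uses a second-moment argument in the spirit of Córdoba (1977). We select points by optimizing auxiliary functions, an idea that we take from the literature on planks (Bang 1951, Nazarov 1998, Glazyrin et al. 2021). Our conditioning steps are related to stochastic localization (Eldan 2013) and to the normalization of Forster (2002). We are not aware of earlier dimension-free bounds on the measure of such coverings beyond the union bound.

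The paper leaves several things undone. The exponents in the table do not match, and we do not know whether the growth for $L=3$ is polynomial. Our lower bounds use uncertain recourse matrices, and they concern worst-case instances. We also make no attempt to obtain practical constants in Sections 3 and 4.

Sections 2 and 3 treat sub-Gaussian and Gaussian uncertainty, Section 4 introduces tolerances, and Section 5 concludes. The proofs appear in the E-Companion.

**Notation** We write $|\cdot|$ for the Euclidean norm, $B(R)$ for the closed ball of radius $R$ around the origin and $\Pi_E$ for the orthogonal projection onto a subspace $E$. The standard Gaussian measure is $\gamma$, and $\Phi$ is the standard normal distribution function. For an $L$-polyhedron $P$, the relaxation $P^\eta$ replaces each $b_l$ with $b_l+\eta$. All families of polyhedra are finite, and $\delta\in(0,1/2)$ throughout.

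## 2. The Calibration Problem with Sub-Gaussian Uncertainty

We first note that the geometric question is equivalent to the original one.

**Observation 1** *Any $K$ given $L$-polyhedra are the regions of an instance of $\mathcal P_K$ with binary recourse, $L$ uncertain rows and $|\mathcal Y|=K$.*

Since $|\mathcal Y|=K$, all of our lower bounds persist if the second stage is re-optimized after the parameters are observed.

We call $\tilde\xi$ *sub-Gaussian* if $\mathbb E\exp(u^\top\tilde\xi)\le\exp(|u|^2/2)$ for all $u$. This includes standard Gaussian vectors, as well as vectors with independent centered components in $[-1,1]$.

**Theorem 1**

*(i) Let $\tilde\xi$ be sub-Gaussian and supported on a closed convex set $S$. If $K$ $L$-polyhedra cover $B(R)\cap S$, then the failure probability is at most $L^Ke^{-R^2/2}$.*

*(ii) Let $\varepsilon\in(0,1)$ and let $L$ be sufficiently large in terms of $\varepsilon$. For every $K$ and for $R^2=(2-\varepsilon)K\ln L$, there are a dimension $Q$ and $K$ $L$-polyhedra that cover*

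$$
\{\xi:\|\xi\|_1\le R\sqrt Q\}\supseteq B(R)
$$

*and contain no point of $\{-1,1\}^Q$. The same conclusion holds for every $L\ge2$ if $R^2<K\lfloor\log_2L\rfloor$.*

Part (i) is a union bound over the violation patterns used in Proposition 1 of Hanasusanto et al. (2015). It shows that $R^2=2K\ln L+2\ln(1/\delta)$ suffices. For $S=[-1,1]^Q$, the budget $R\sqrt Q$ therefore suffices as well. By part (ii), the leading term is asymptotically optimal for both types of uncertainty set.

## 3. The Calibration Problem with Gaussian Uncertainty

The counterexamples in Theorem 1 exploit a discrete distribution. We now let $\tilde\xi$ be standard Gaussian. After an affine change of variables, this covers every Gaussian distribution together with its ellipsoids.

Let $R(K,L,\delta)$ be the infimum of all $R$ with the following property: in every dimension, any family of at most $K$ $L$-polyhedra that covers $B(R)$ has a union of Gaussian measure at least $1-\delta$. This quantity is nondecreasing in $K$ and $L$. If only the objective is uncertain, then the classical separation argument applies.

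**Observation 2** *We have $R(K,1,\delta)=\Phi^{-1}(1-\delta)$ for all $K$.*

### 3.1. Two Uncertain Rows

The capital budgeting problem of Hanasusanto et al. (2015) has uncertain profits and one uncertain budget constraint, so that $L=2$. In this class, no constant radius is safe. Nevertheless, the radius of Theorem 1 can be improved exponentially.

**Theorem 2** *There is an absolute constant $C$ such that, for all $K\ge2$,*

$$
R(K,2,\delta)^2\le C\delta^{-3}\ln^3(K/\delta).
$$

*Conversely, for every $\varepsilon>0$ we have $R(K,2,\delta)^2\ge(\ln K)^{1-\varepsilon}$ for all sufficiently large $K$.*

The upper bound follows from a statement that does not involve $K$.

**Proposition 1** *There is an absolute constant $C$ with the following property. If $\eta\in(0,1/2]$ and a family of 2-polyhedra $P$ covers $B(R)$, where $R^2\ge C\delta^{-3}\ln^3(1/(\eta\delta))$, then $\gamma(\bigcup P^\eta)\ge1-\delta$.*

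Each relaxed region contains half of a thin plank through any of its points. The proof selects many such half-planks so that they overlap little. To this end, it conditions on a few directions along which the previous half-planks are concentrated. It then chooses the next point by maximizing a logarithmic potential. The second-order optimality condition bounds the overlap of *every* plank through that point with the previous ones, and it does so independently of the dimension.

### 3.2. Three or More Uncertain Rows

With four uncertain rows, the required radius is already polynomial in $K$. For every fixed $L$, however, it is polynomially smaller than the radius of Theorem 1.

**Theorem 3** *For every $L\ge3$ there are constants $c_L,C_L>0$ such that, for all $K\ge2$,*

$$
c_L\,K^{1-2/(L-1)}\ \le\ R(K,L,\delta)^2\ \le\ C_L\,K^{1-1/L}\ln^2(K/\delta).
$$

*If instead $L\to\infty$ with $\delta$ fixed and $\ln K\le L^{o(1)}$, then $R(K,L,\delta)^2=(2+o(1))K\ln L$.*

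The upper bound rests on a plank theorem with two-sided control. It provides a short vector that keeps away from many hyperplanes and has a bounded component along each of their normals.

**Proposition 2** *Let $a_1,\dots,a_N$ be unit vectors with $\sum_k(a_j^\top a_k)^2\le D$ for all $j$, and let $\beta_1,\dots,\beta_N\in\mathbb R$. Then there is a vector $\Delta$ with $|\Delta|^2\le4N/D$ and*

$$
|a_j^\top\Delta|\le1,\qquad |a_j^\top\Delta-\beta_j|\ge\frac1{60D\ln(4N)}\qquad\forall j.
$$

**Remark 1 (Fixed Recourse)** *The dependence on $K$ requires at least two normals that vary with the policy. If only one of them varies, then we can condition on the components of $\tilde\xi$ along the other $L-1$ normals and apply Observation 2 in the remaining slice. A radius of $\sqrt L+O(\sqrt{\ln(1/\delta)})$ then suffices for all $K$.*

## 4. The Calibration Problem with Tolerances

In a fully adaptive binary program, $K$ may be exponential in the number of recourse variables. By Theorem 2, no radius that depends only on $L$ and $\delta$ is safe once $L\ge2$. This changes if each uncertain row may be violated by $\eta>0$. In the Gaussian case, this amounts to $\eta$ standard deviations of the row.

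Let $R_\eta(L,\delta)$ be the infimum of all $R$ such that, in every dimension, every family of $L$-polyhedra that covers $B(R)$ satisfies $\gamma(\bigcup P^\eta)\ge1-\delta$. Define

$$
p_L(\eta)=\min_{|a_1|=\dots=|a_L|=1}\ \gamma\big(\{\xi\in\mathbb R^L:\ a_l^\top\xi\le\eta\ \ \forall l\}\big).
$$

**Theorem 4** *For all $L$ and $\eta>0$, we have*

$$
R_\eta(L,\delta)^2\le 16L\,\frac{\ln(1/\delta)}{p_L(\eta)}.
$$

*If $p_L(\eta)\le1/6$, then we also have*

$$
R_\eta(L,\delta)^2\ge\frac{\eta^2}{8L^2}\,\frac{\ln(1/\delta)}{p_L(\eta)}.
$$

The inequality of Šidák (1967) gives $p_L(\eta)\ge(2\Phi(\eta)-1)^L$, and orthogonal normals give $p_L(\eta)\le\Phi(\eta)^L$. Hence $R_\eta(L,\delta)=e^{\Theta(L)}$ for fixed $\eta$ and $\delta$. For $L=2$, Proposition 1 shows that the dependence on $1/\eta$ is only polylogarithmic.

The dimension-free guarantee extends well beyond Gaussian distributions.

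**Theorem 5** *Let $\tilde\xi$ be log-concave, sub-Gaussian and supported on a closed convex set $S$, and let $\eta\in(0,1]$. If a family of $L$-polyhedra $P$ covers $B(R)\cap S$, then*

$$
\mathbb P\Big[\tilde\xi\notin\bigcup P^\eta\Big]\le\frac{8\ln(L+1)}{R^2}\Big(\frac{4eL}{\eta}\Big)^L .
$$

**Remark 2 (Budget Sets)** *Theorem 5 applies to independent centered log-concave parameters in $[-1,1]$, such as uniform ones. For fixed $L$, $\eta$ and $\delta$, a budget of order $\sqrt Q$ thus protects fully adaptive binary programs up to the tolerance $\eta$. This is the same order as in static problems. Log-concavity cannot be dropped, since Example 1 has the budget $Q/2$ and fails with probability one for every $\eta<1/2$.*

## 5. Conclusion

Adding policies improves the optimal value of a K-adaptability problem, but it can weaken what that value certifies. An uncertainty set that has been calibrated for static decisions remains valid under objective uncertainty. With several uncertain rows and an uncertain recourse matrix, it may have to grow with $K$. Under Gaussian uncertainty, this growth is polylogarithmic for two rows and polynomial for four or more. A tolerance removes the growth for log-concave sub-Gaussian distributions. The case of three rows and the exact exponents remain to be determined.

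## E-Companion: Proofs

We write $A\lesssim A'$ if $A\le CA'$ for a constant $C$, and each proof states what the constants may depend on. Two elementary devices are used repeatedly.

**Copies.** Given a family of polyhedra in $\mathbb R^d$, we form $J$ *copies* by imposing the family separately on each of the $J$ blocks of $\mathbb R^{dJ}$. If the family covers $B(\rho)$, then the copies cover $B(\rho\sqrt J)$, since every point of that ball has a block of norm at most $\rho$. Likewise, a covered $\ell_1$-radius is multiplied by $J$. For independent and identically distributed blocks, the failure probability is raised to the power $J$.

**Revealing directions.** Let $g$ be a standard Gaussian vector. Suppose that we successively reveal its components along orthonormal directions, each of which is a measurable function of the values revealed before. By rotational invariance, the revealed values are independent standard normal variables. Let $V$ be the span of the revealed directions, let $m=\Pi_Vg$, and let $\mathcal F$ denote the revealed information. Given $\mathcal F$, the vector $g-m$ is standard Gaussian on $V^\perp$.

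The norm $|m|$ never decreases. If the process stops after $\nu$ directions, then its final value satisfies

$$
\mathbb E|m|^2=\mathbb E\nu,\qquad\text{and}\qquad \mathbb P\big[|m|>\sqrt{\nu_0}+s\big]\le e^{-s^2/2}\ \text{ if }\nu\le\nu_0\text{ surely}. \tag{EC.1}
$$

These are Wald's identity and the standard tail bound for the norm of a Gaussian vector. All choices below can be made measurably by breaking ties lexicographically.

**Proof of Observation 1.** Repeat rows, or use zero rows, so that each polyhedron has $L$ inequalities $a_{kl}^\top\xi\le b_{kl}$. Let $\mathcal Y$ consist of the canonical basis vectors of $\mathbb R^K$, let the cost be zero, and impose $\sum_ky_k(a_{kl}^\top\xi-b_{kl})\le0$ for $l=1,\dots,L$. □

**Proof of Theorem 1.** The uncovered part of $S$ is the union of at most $L^K$ convex sets

$$
\{\xi\in S:\ a_{k\ell_k}^\top\xi>b_{k\ell_k}\ \ \forall k\},
$$

one for each choice of violated rows $\ell_1,\dots,\ell_K$. Each of these sets is disjoint from $B(R)$, and thus lies in a halfspace $\{u^\top\xi\ge R\}$ with $|u|=1$. By the Chernoff bound, such a halfspace has probability at most $e^{-R^2/2}$. This proves (i).

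For (ii), set $d=\lceil\ln^2L\rceil$ and $b=\sqrt{(2-\varepsilon)d\ln L}$. Let $q$ be the probability that a sum of $d$ independent signs exceeds $b$. Since $b/\sqrt d\to\infty$ and $b/d\to0$, the moderate deviation principle (Dembo and Zeitouni 1998, Theorem 3.7.1) gives $\ln q=-(1+o(1))b^2/(2d)$. Thus $q=L^{-1+\varepsilon/2+o(1)}$.

Draw $L$ independent uniform sign vectors $s_l\in\{-1,1\}^d$. The expected number of sign vectors in $P=\{\xi:s_l^\top\xi\le b\ \forall l\}$ is $2^d(1-q)^L$, which is less than 1 for large $L$. Hence some such $P$ contains no sign vector, although it contains the $\ell_1$-ball of radius $b$. Its $K$ copies in dimension $Q=Kd$ cover the $\ell_1$-ball of radius $Kb=R\sqrt Q$.

For the last claim, use $d=\lfloor\log_2L\rfloor$, all $2^d$ sign vectors and any $b<d$. □

**Proof of Observation 2.** The complement of a union of halfspaces is convex. If it is disjoint from $B(R)$, then it lies in a halfspace of measure $1-\Phi(R)$. The single region $\{\xi_1\le R\}$ attains this bound. □

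**Proof of Proposition 1.** All constants in this proof are absolute. Set

$$
\Lambda=\ln\frac1{\eta\delta},\qquad n=\Big\lceil\frac{C_0}{\eta\delta}\Big\rceil,\qquad \sigma=\frac{n\delta^2}{C_0^2\Lambda^2},\qquad \epsilon=\frac{\eta\delta}{12n},\qquad\alpha=\sqrt{1-\epsilon^2},
$$

where $C_0\ge1$ is fixed in Step 4. By adding irrelevant coordinates, we may assume that the parameter space $H=\mathbb R^Q$ has dimension at least $2n$. We further append $2n$ auxiliary coordinates with basis vectors $e_t,e_t'$ for $t=1,\dots,n$. Let $g$ be standard Gaussian on the enlarged space, with $H$-component $\tilde\xi$. Only directions in $H$ will be revealed.

Let $\varphi$ be the even function with $\varphi(0)=0$ and

$$
\varphi''(x)=\frac1{(\eta+|x|)(1+x^2)}.
$$

It satisfies $\|\varphi'\|_\infty\lesssim\Lambda$ and $(\eta+|x|)^{-1}\le1+2\varphi''(x)$.

*Step 1: The construction.* We run $n$ rounds. Round $s$ produces orthonormal vectors $u_s,v_s\in H$, their perturbations

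$$
\bar u_s=\alpha u_s+\epsilon e_s,\qquad \bar v_s=\alpha v_s+\epsilon e_s',
$$

and nonnegative random variables $h_s$ and $f_s$. At any later time, we use the current $V$ and $\mathcal F$ to define

$$
w_s=\mathbb E[h_s\mid\mathcal F],\qquad E_s=\Pi_{V^\perp}\operatorname{span}\{\bar u_s,\bar v_s\},\qquad \hat u_s=\frac{\Pi_{V^\perp}\bar u_s}{|\Pi_{V^\perp}\bar u_s|}.
$$

The auxiliary coordinates ensure that $\dim E_s=2$. Round $t$ has three parts.

(a) As long as the maximum of $\sum_{s<t}w_s|\Pi_{E_s}e|^2$ over the unit vectors $e\in H\cap V^\perp$ exceeds $\sigma$, reveal a maximizer. By induction, $V$ stays within the span of the vectors $u_s,v_s$ with $s<t$. Hence this loop ends, and $\dim(H\cap V^\perp)\ge2$. Afterwards,

$$
\sum_{s<t}w_s|\Pi_{E_s}e|^2\le\sigma\qquad\text{for all unit vectors }e\in H\cap V^\perp. \tag{EC.2}
$$

(b) Put $A=\|\varphi'\|_\infty\sqrt{\sigma(1+\sum_{s<t}w_s)}$, and let $\Delta\in H\cap V^\perp$ maximize

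$$
\sum_{s<t}\mathbb E\big[h_s\,\varphi(\hat u_s^\top(\Delta-g))\,\big|\,\mathcal F\big]-\frac A2|\Delta|^2 .
$$

By (EC.2) and the Cauchy–Schwarz inequality, the gradient of the sum has norm at most $A$. A maximizer therefore exists, and the first-order condition gives $|\Delta|\le1$. The second-order condition gives

$$
\sum_{s<t}(\hat u_s^\top u)^2\,\mathbb E\big[h_s\,\varphi''(\hat u_s^\top(\Delta-g))\,\big|\,\mathcal F\big]\le A\qquad\text{for all unit vectors }u\in H\cap V^\perp. \tag{EC.3}
$$

(c) Put $z=m+\Delta$. If $|z|\le R$, select a region $P_t\ni z$ with normals $a,a'$, where missing normals are taken to be zero. Choose orthonormal $u_t,v_t\in H\cap V^\perp$ such that

$$
\Pi_{V^\perp}a\in\mathbb Ru_t,\qquad \Pi_{V^\perp}a'\in\mathbb Ru_t+\mathbb R_+v_t.
$$

If $|z|>R$, choose any orthonormal pair in $H\cap V^\perp$. Define

$$
h_t=\frac1\eta\,\mathbb I\Big[|\bar u_t^\top(g-\Delta)|\le\frac\eta2\Big],\qquad f_t=\frac{h_t}{c_t}\,\mathbb I\big[-3\le\bar v_t^\top g\le-2\big],
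$$

where $\mathbb I$ is the indicator function and $c_t$ is chosen so that $\mathbb E[f_t\mid\mathcal F]=1$. Given $\mathcal F$, the variables $\bar u_t^\top g$ and $\bar v_t^\top g$ are independent and standard normal. Since $|\Delta|\le1$, the number $c_t$ is bounded below by a positive constant. Thus $f_t\lesssim h_t\le1/\eta$ and $\mathbb E[h_t\mid\mathcal F]\le1$.

*Step 2: A positive $f_t$ certifies success.* By Chebyshev's inequality, all auxiliary coordinates of $g$ are at most $\eta/(4\epsilon)$ in absolute value, except with probability $32n\epsilon^2/\eta^2\le\delta/4$.

Suppose that this bound holds, that $|z|\le R$ in round $t$, and that $f_t>0$. Since $\alpha\ge3/4$ and $u_t,v_t\perp m$, we obtain

$$
|u_t^\top(\tilde\xi-z)|\le\eta,\qquad v_t^\top(\tilde\xi-z)\le0.
$$

As $\tilde\xi-z\in V^\perp$, both $a^\top(\tilde\xi-z)$ and $a'^\top(\tilde\xi-z)$ are at most $\eta$. Hence $\tilde\xi\in P_t^\eta$.

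*Step 3: Few directions are revealed.* Let $G_s$ be the Gram matrix of $\Pi_{V^\perp}\bar u_s$ and $\Pi_{V^\perp}\bar v_s$. We have $\epsilon^2I\preceq G_s\preceq I$, so the potential

$$
\Psi=\sum_sw_s\ln(\epsilon^{-4}\det G_s)
$$

is nonnegative. Each round adds a new term of size at most $4\ln(1/\epsilon)$.

Revealing a direction $e$ multiplies $\det G_s$ by $1-|\Pi_{E_s}e|^2$. This factor is known before the value is observed, and $w_s$ is a martingale. Hence each revelation in (a) reduces $\Psi$ by at least $\sigma$ in conditional expectation. The total number $\nu\le2n$ of revelations therefore satisfies

$$
\mathbb E\nu\le\frac{4n\ln(1/\epsilon)}\sigma . \tag{EC.4}
$$

*Step 4: The second moment.* Consider the state in part (c) of round $t$. For $s<t$, let

$$
\theta_s^2=|\Pi_{E_s}\bar u_t|^2+|\Pi_{E_s}\bar v_t|^2.
$$

Since $e_t,e_t'\perp E_s$, inequality (EC.2) gives $\sum_{s<t}w_s\theta_s^2\le2\sigma$. Given $\mathcal F$, the variable $f_s$ is a function of $Y_s=\Pi_{E_s}g$, and $h_s$ is a function of $\hat u_s^\top g$.

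Assume first that $\theta_s\le1/2$. Given $\mathcal F$ and $Y_s$, the pair $(\bar u_t^\top g,\bar v_t^\top g)$ is Gaussian. Its mean has norm at most $\theta_s|Y_s|$, and its covariance matrix lies between $(1-\theta_s^2)I$ and $I$. In this range, the bivariate normal density is uniformly Lipschitz in the mean and the covariance. It thus differs from the standard density by $O(\theta_s(1+|Y_s|))$ everywhere. As $f_t\lesssim1/\eta$ is supported on a rectangle of area $\eta$, we obtain

$$
\mathbb E[f_sf_t\mid\mathcal F]-\mathbb E[f_s\mid\mathcal F]\lesssim\theta_s\,\mathbb E[h_s(1+|Y_s|)\mid\mathcal F]. \tag{EC.5}
$$

The variable $|Y_s|^2$ is exponentially distributed with mean 2. From $\mathbb Eh_s\le1$ and $h_s\le1/\eta$, it follows that

$$
\mathbb E\big[h_s|Y_s|^2\big]\le2\ln\tfrac1\eta+\tfrac1\eta\,\mathbb E\big(|Y_s|^2-2\ln\tfrac1\eta\big)_+=2\ln\tfrac1\eta+2.
$$

By the Cauchy–Schwarz inequality, the right-hand sides of (EC.5) have an expected sum of $O(\sqrt{\sigma n\Lambda})$.

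Assume now that $\theta_s>1/2$. These indices have a total weight $\sum w_s\le8\sigma$. Put $\rho=\hat u_s^\top\bar u_t$ and $\beta=\sqrt{1-\rho^2}$. Given $\mathcal F$ and $\hat u_s^\top g$, the variable $\bar u_t^\top g$ is normal with mean $\rho\,\hat u_s^\top g$ and variance $\beta^2$. A normal density is bounded by a constant divided by the standard deviation, and also by a constant divided by the distance from the mean. Together with $h_t\le1/\eta$, this yields

$$
\mathbb E[h_t\mid\mathcal F,\hat u_s^\top g]\lesssim\frac1{\eta+\beta+|\rho\,\hat u_s^\top g-\bar u_t^\top\Delta|}.
$$

If $|\rho|\le1/2$, then the right-hand side is $O(1)$. Otherwise, we use $|\bar u_t-\rho\hat u_s|=\beta$ and $|\Delta|\le1$ to see that the denominator is at least $\eta+\frac12|\hat u_s^\top(\Delta-g)|$. Since $|\rho|\le|\hat u_s^\top u_t|$, in both cases

$$
\mathbb E[h_t\mid\mathcal F,\hat u_s^\top g]\lesssim1+(\hat u_s^\top u_t)^2\,\varphi''(\hat u_s^\top(\Delta-g)).
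$$

We multiply by $h_s$, use $f_sf_t\lesssim h_sh_t$ and apply (EC.3). This gives

$$
\sum_{s<t:\ \theta_s>1/2}\mathbb E[f_sf_t\mid\mathcal F]\lesssim\sigma+A.
$$

We have $\mathbb Ef_s=1$, $\mathbb EA\lesssim\Lambda\sqrt{\sigma n}$ and $\sigma\le n$. The two cases therefore combine to

$$
\sum_{s<t}\big(\mathbb E[f_sf_t]-1\big)\lesssim\Lambda\sqrt{\sigma n}=n\delta/C_0.
$$

Moreover, $\mathbb Ef_t^2\lesssim1/\eta\le n\delta/C_0$. Hence $F=\sum_tf_t$ has mean $n$ and variance $O(n^2\delta/C_0)$, with an implied constant that does not depend on $C_0$. For a sufficiently large $C_0$, Chebyshev's inequality gives $\mathbb P[F=0]\le\delta/2$.

*Step 5: Conclusion.* With $C_0$ fixed, we have $\ln(1/\epsilon)\lesssim\Lambda$. By (EC.1) and (EC.4), the final vector $m$ satisfies $\mathbb E|m|^2\lesssim\Lambda^3/\delta^2$. If $R^2\ge C\Lambda^3/\delta^3$ for a sufficiently large $C$, then Markov's inequality shows that $|m|\le R-1$, and hence $|z|\le R$ in all rounds, except with probability $\delta/4$. Together with Steps 2 and 4, this bounds the failure probability by $\delta$. □

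**Proof of Theorem 2.** For the upper bound, apply Proposition 1 with the failure probability $\delta/2$ and $\eta=\delta/(4K)$. The relaxed regions exceed the original ones by at most $2K$ planks of width $\eta$, whose total measure is at most $\delta/2$.

For the lower bound, fix $d\ge2$. Constants may depend on $d$. Let $J$ be a large even integer, and let $Z\subseteq\mathbb R^d$ be the union of the segments $[-e_i/2,e_i/2]$ on the coordinate axes.

A closed walk of length $2d$ from the origin traverses $Z$. We can thus choose $s_1,\dots,s_J\in Z$ such that $|s_{j+1}-s_j|\le4d/J$ and such that every point of $Z$ lies within $4d/J$ of some $s_j$ with $j\le J/2$. Put $\lambda=1+8d/J$ and $M=2e^{8d}$, and define

$$
f_j(w)=\lambda^j(1-s_j^\top w),\qquad w\in\mathbb R^d.
$$

For $|w|\le1$, we have $1-s_j^\top w\in[1/2,3/2]$, and the choice of $\lambda$ gives

$$
1/2\le f_1(w)\le\dots\le f_J(w)\le M.
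$$

For all $w$, we have $|f_j(w)|\lesssim1+|w|$ and $|f_{j+1}(w)-f_j(w)|\lesssim(1+|w|)/J$. Consider the $2^J$ planks

$$
\Big\{(t,w)\in\mathbb R\times\mathbb R^d:\ \Big|t-\sum_{j=1}^J\omega_j2^{-j}f_j(w)\Big|\le M2^{-J}\Big\},\qquad\omega\in\{-1,1\}^J .
$$

We first show that these planks cover $B(1/2)$. Given $(t,w)\in B(1/2)$, set $r_0=t$ and $r_j=r_{j-1}-\omega_j2^{-j}f_j(w)$, where $\omega_j=1$ if $r_{j-1}\ge0$ and $\omega_j=-1$ otherwise. If $|r_{j-1}|\le2^{1-j}f_j(w)$, then $|r_j|\le2^{-j}f_j(w)$. The premise holds for $j=1$, and it propagates because $f_j(w)$ is nondecreasing in $j$. Thus $|r_J|\le M2^{-J}$.

Next, we bound the length of the slice of the union at a fixed $w$. If $\|w\|_\infty\le2$, then this length is $O(1)$. Otherwise $|w_i|>2$ for some $i$, and the point $s=e_i/w_i\in Z$ satisfies $s^\top w=1$. Hence there is $j\le J/2$ with

$$
|f_{j+k}(w)|\lesssim(k+1)|w|/J\qquad\text{for all }k=0,\dots,J-j.
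$$

The slices of all planks that share $\omega_1,\dots,\omega_{j-1}$ therefore lie in one interval of length $O(2^{-j}|w|/J+2^{-J})$. Summing over the $2^{j-1}$ prefixes gives a total length of $O(|w|/J+2^{-J/2})=O(|w|/J)$.

Now scale the planks by $\rho=J^{-1/(d+1)}$, so that they cover $B(\rho/2)$. Their slices have length $O(\rho)$ if $\|w\|_\infty\le2\rho$, and length $O(|w|/J)$ otherwise. The Gaussian measure of their union is thus $O(\rho^{d+1}+1/J)\le C_d/J$, where we take $C_d\ge1$.

Finally, form $\lfloor J/(2C_d)\rfloor$ copies. They comprise at most $4^J$ planks, their union has measure at most $1/2$, and they cover a ball whose squared radius is at least a constant multiple of $J^{1-2/(d+1)}$. The claim follows if we choose $d$ with $2/(d+1)<\varepsilon$ and let $J$ be the largest even integer with $4^J\le K$. □

**Proof of Proposition 2.** Let $G_{jk}=(a_j^\top a_k)^2$, and note that $D\ge1$. The matrix

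$$
M=\frac12\sum_{i\ge0}\Big(\frac G{2D}\Big)^i
$$

is symmetric and nonnegative, and its row sums are at most 1. It satisfies $M_{ii}\ge1/2$ as well as the entrywise inequalities $G\le4DM$ and $GM\le2DM$.

Put $r=1/(60D)$, $q(t)=\sqrt{t^2+r^2}$ and $\psi=e^{-q}$. Then $0\le\psi\le1$, $|\psi'|\le1$ and $\psi''=(q'^2-q'')\psi\le1$. For $|t|\le r$, we have $q''\ge1/(2\sqrt2\,r)$, $q'^2\le1/2$ and $\psi\ge e^{-\sqrt2/60}$. These bounds give $\psi''\le-20D$ on $[-r,r]$.

Write $s_k(x)=\cosh(a_k^\top x)$ and $\psi_j(x)=\psi(a_j^\top x-\beta_j\ln(4N))$. Let $x$ minimize the coercive function

$$
U(x)=\sum_ks_k(x)+\sum_{j,k}M_{jk}\psi_j(x)s_k(x)+\frac D2|x|^2 .
$$

From $U(x)\le U(0)\le2N$, we obtain $|x|^2\le4N/D$ and $|a_k^\top x|\le\ln(4N)$ for all $k$.

Suppose that $|a_i^\top x-\beta_i\ln(4N)|\le r$ for some $i$. We differentiate $U$ twice in the direction $a_i$. The mixed terms are bounded using $|\sinh|\le\cosh$ and $2|a_i^\top a_j||a_i^\top a_k|\le G_{ij}+G_{ik}$. This gives

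$$
\partial^2_{a_i}U\le3(Gs)_i+2(GMs)_i+D-20D(Ms)_i .
$$

Since $(Ms)_i\ge1/2$, the right-hand side is at most $(12+4+2-20)D(Ms)_i<0$. This contradicts the minimality of $x$. Hence $\Delta=x/\ln(4N)$ has all the stated properties. □

**Proof of Theorem 3.** Constants may depend on $L$.

*Lower bounds.* A regular simplex in $\mathbb R^{L-1}$ that is circumscribed about $B(\rho)$ has $L$ facets and Gaussian measure at most $C\rho^{L-1}$. For $\rho=(2CK)^{-1/(L-1)}$, its $K$ copies have a union of measure at most $1/2$ and cover $B(\rho\sqrt K)$. This proves the first inequality.

For the asymptotic statement, take $K$ copies of $\{\xi\in\mathbb R^L:\xi_l\le\rho\ \forall l\}$ with $\rho^2=(2-\varepsilon)\ln L$. They cover $B(\rho\sqrt K)$, and their union has measure at most

$$
K\Phi(\rho)^L\le K\exp(-L^{\varepsilon/2-o(1)})\to0.
$$

Theorem 1(i) provides the matching upper bound.

*Upper bound.* Put $\Lambda=\ln(K/\delta)$, and let $K$ regions cover $B(R)$. By Theorem 1(i), we may assume that $R^2\le2K\ln L+2\ln(1/\delta)$. By repeating rows, we may also assume that every region has exactly $L$ rows, since a region without rows makes the claim trivial.

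*Step 1: Perturbation.* Set $\epsilon=\delta/(4KL(R+1))$, so that $\ln(1/\epsilon)\lesssim\Lambda$. Give each row a private coordinate $\zeta_{kl}$, and define

$$
P_k'=\{(\xi,\zeta):\ a_{kl}^\top\xi+\epsilon\zeta_{kl}\le b_{kl}+\epsilon R\ \ \forall l\}.
$$

These polyhedra cover the ball of radius $R$ in the enlarged space. Let $g=(\tilde\xi,\tilde\zeta)$ be standard Gaussian. The probability that $g\in P'_k$ and $\tilde\xi\notin P_k$ for some $k$ is at most $KL\epsilon(R+1)=\delta/4$. It thus suffices to show that $g\in\bigcup_k P'_k$ with probability at least $1-\delta/2$.

*Step 2: Balancing.* To *reveal policy $k$* means to add all normals of $P_k'$ to $V$. For an unrevealed policy $k$, let $E_k$ be the span of the projections of its normals onto $V^\perp$, let $G_k$ be the Gram matrix of these projections, and put $\Pi_k=\Pi_{E_k}$. The private coordinates ensure that $\dim E_k=L$ and $\epsilon^2I\preceq G_k\preceq(L+1)I$.

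Set $D=1+K^{1/L}/\ln(8KL)$. Before each of the trials in Step 3, we repeatedly reveal a policy $k$ with

$$
\sum_{j\ne k\ \text{unrevealed}}\operatorname{tr}(\Pi_j\Pi_k)>D,
$$

until no such policy remains. Revealing $k$ multiplies $\det G_j$ by the determinant of $I-\Pi_j\Pi_k\Pi_j$ on $E_j$, which is at most $\exp(-\operatorname{tr}(\Pi_j\Pi_k))$.

Consider the potential $\sum_{j}\ln(\epsilon^{-2L}\det G_j)$, where the sum is taken over the unrevealed policies. It is nonnegative, starts at $O(K\Lambda)$ and never increases. Each balancing step reduces it by at least $D$. There are thus $O(K\Lambda/D)=O(K^{1-1/L}\Lambda^2)$ balancing steps in total.

*Step 3: A trial.* For each unrevealed policy, collect its $L$ normalized projected normals and an orthonormal basis of $E_k$. These at most $2KL$ unit vectors satisfy the hypothesis of Proposition 2 in $V^\perp$, with $4LD$ in place of $D$. We obtain $\Delta\in V^\perp$ with the following properties:

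- We have $|\Delta|^2\lesssim K/D$, and $|\Pi_k\Delta|\le\sqrt L$ for all unrevealed $k$.
- Within $m+V^\perp$, the point $z=m+\Delta$ has distance at least $r=cK^{-1/L}$ from every bounding hyperplane of every unrevealed polyhedron. Here $c\in(0,1]$ is a constant.

If all policies are revealed, we take $\Delta=0$. If $|z|>R$, we abort. Otherwise, we select $k$ with $z\in P'_k$. If $k$ is already revealed, then $g\in P'_k$, because $g-z\in V^\perp$.

Suppose that $k$ is unrevealed, with normalized projected normals $\hat a_1,\dots,\hat a_L$. Then $g\in P_k'$ whenever $\hat a_l^\top(\Pi_kg-\Pi_k\Delta)\le r$ for all $l$. Since the $\hat a_l$ are linearly independent, there is a unit vector $v\in E_k$ with $\hat a_l^\top v\le0$ for all $l$. Hence $g\in P'_k$ whenever $\Pi_kg$ lies in the cylinder

$$
\{\Pi_k\Delta+tv+w:\ 0\le t\le1,\ w\in E_k,\ w\perp v,\ |w|\le r\}.
$$

This cylinder has volume of order $r^{L-1}$ and lies within distance $\sqrt L+2$ of the origin. The trial therefore succeeds with conditional probability at least $p=c'K^{-(1-1/L)}$, for a constant $c'>0$. We then reveal policy $k$, which determines the outcome of the trial.

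*Step 4: Conclusion.* Run up to $n=\lceil\ln(4/\delta)/p\rceil$ trials. The probability of $n$ unsuccessful trials is at most $\delta/4$. In total, at most $\nu_0=O(K^{1-1/L}\Lambda^2)$ directions are revealed. By (EC.1) and the bound on $|\Delta|$, we abort with probability at most $\delta/4$ if $R^2\ge C_LK^{1-1/L}\Lambda^2$. □

**Proof of Theorem 4.** Write $p=p_L(\eta)$. The bound $\gamma(\{a_l^\top\xi\le\eta\ \forall l\})\ge p$ holds in every dimension, and it also holds for normals of length at most 1.

For the upper bound, start with $V=\{0\}$. As long as $|m|\le R$, select a region $P\ni m$ and add its normals to $V$. Given the past, we have $\tilde\xi\in P^\eta$ with probability at least $p$, and the revelation determines whether this event occurs.

After $n=\lceil\ln(2/\delta)/p\rceil$ trials, at most $Ln$ directions have been revealed. By (EC.1), the radius $R=\sqrt{Ln}+\sqrt{2\ln(2/\delta)}$ gives a failure probability of at most $(1-p)^n+\delta/2\le\delta$. This radius satisfies

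$$
R^2\le8L\ln(2/\delta)/p\le16L\ln(1/\delta)/p.
$$

For the lower bound, take normals that attain $p$, and let

$$
P=\{\xi\in\mathbb R^L:a_l^\top\xi\le\eta/L\ \ \forall l\}\supseteq B(\eta/L).
$$

Dilating a subset of $\mathbb R^L$ by $\lambda\ge1$ multiplies its Gaussian measure by at most $\lambda^L$. Hence $\gamma(P^\eta)\le(1+1/L)^Lp\le ep$.

For $p\le1/6$, we have $1-ep>e^{-4p}$ and

$$
J:=\Big\lfloor\frac{\ln(1/\delta)}{4p}\Big\rfloor\ge\frac{\ln(1/\delta)}{8p}.
$$

The $J$ copies of $P$ cover $B(\sqrt J\eta/L)$, while their relaxations fail with probability at least $(1-ep)^J>\delta$. □

**Proof of Theorem 5.** A log-concave density $f$ on $\mathbb R^d$ with mean zero satisfies $\sup f\le e^df(0)$ (Fradelizi 1997). For $\lambda\in(0,1]$, it follows that

$$
f(\lambda x)\ge f(0)^{1-\lambda}f(x)^\lambda\ge e^{-d}f(x).
$$

Let $X$ be a centered log-concave vector with at most $L$ components, each of which satisfies $\mathbb E|X_l|\le2$. Markov's inequality gives $\mathbb P[\|X\|_\infty\le4L]\ge1/2$. Applying the above inequality on the linear span of the support of $X$, with $\lambda=\eta/(4L)$, we obtain

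$$
\mathbb P[\|X\|_\infty\le\eta]\ge p:=\frac12\Big(\frac\eta{4eL}\Big)^L. \tag{EC.6}
$$

We now track a convex cell that contains $\tilde\xi$, starting from $S$ and ignoring cells of probability zero. Let $z\in S$ be the conditional mean of $\tilde\xi$ on the current cell. If $|z|>R$, we abort. Otherwise, we select a region $P\ni z$ with normals $a_l$, put $X_l=a_l^\top(\tilde\xi-z)$ and take one of two steps.

- *Split.* If some $|X_l|$ has a conditional mean greater than 2, divide the cell according to the sign of $X_l$.
- *Trial.* Otherwise, divide the cell into its intersection with $P^\eta$ and at most $L$ further cells, according to the first violated row of $P^\eta$. Stop successfully if $\tilde\xi\in P^\eta$.

All cells are convex, so all conditional distributions are log-concave. By (EC.6), each trial succeeds with conditional probability at least $p$.

Truncate the process after any finite number of steps. Let $N_1$ and $N_2$ be the expected numbers of splits and trials, and let $z$ be the final conditional mean. Since at most one trial succeeds, we have $N_2\le1/p$.

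The conditional means form a martingale that starts at 0. In a split, the increment of $a_l^\top z$ has the same conditional absolute mean as $X_l$. The orthogonality of martingale increments therefore gives $\mathbb E|z|^2\ge4N_1$.

On the other hand, consider a cell with probability $\pi$ and conditional mean $z$. Jensen's inequality and the sub-Gaussian bound give $\pi e^{|z|^2}\le e^{|z|^2/2}$, that is, $|z|^2\le2\ln(1/\pi)$. Thus $\mathbb E|z|^2$ is at most twice the entropy of the final partition. By the chain rule for entropy,

$$
4N_1\le\mathbb E|z|^2\le2N_1\ln2+2N_2\ln(L+1).
$$

It follows that $\mathbb E|z|^2\le4\ln(L+1)/p$, and that $N_1$ and $N_2$ are bounded independently of the truncation. The process therefore ends almost surely. By Markov's inequality, it aborts with probability at most $4\ln(L+1)/(pR^2)$, which is the stated bound. □
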